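# A short proof of the subgraph elimination tests for Steiner tree and maximum-weight connected subgraph problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rehfeldt and Koch gave a test for deleting a connected set of non-terminals from a Steiner tree problem with positive edge costs. It applies if any two or more neighbors of the set can be joined more cheaply by a spanning tree, measured in bottleneck Steiner distances, than through the set. This article proves the test by a short induction in which only two components ever have to be reconnected. The same induction proves their corresponding tests for the maximum-weight connected subgraph problem. Two gaps in the original proof are avoided, one corollary is corrected, and a gadget is removed from their NP-completeness proof for terminal-regions decompositions.

## 1 Introduction

Exact solvers for the *Steiner tree problem in graphs* (SPG) and the *maximum-weight connected subgraph problem* (MWCSP) rely on tests that shrink an instance without changing its optimal value. Rehfeldt and Koch [5] extended several such tests from single vertices to vertex sets. Their report labels no result a theorem. We take its main result to be the subgraph elimination test for the SPG [5, Proposition 5], together with its MWCSP counterpart [5, Proposition 9]. Both are proved here at full strength, as Propositions 2 and 6. The other results proved in [5] are treated as well. The lower bounds stated there without proof (Propositions 1–3) are not.

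The tests descend from the special distance and degree tests of Duin and Volgenant [1, 2], and from the MWCSP tests of Rehfeldt, Koch and Maher [7]. The closest related results are the extended reduction tests of Polzin and Vahdati Daneshmand [4] and of Rehfeldt and Koch [6]. These also compare a subtree of a solution with a tree measured in bottleneck distances.

The difficulty in such tests is reconnection. Deleting part of a solution leaves many components, and a path meant to join two of them may run through a third. The proof in [5] orders the components and attaches them in turn, but does not cover this case. The proof in [6] merges components greedily, updating an auxiliary tree whose edges pay for the inserted paths. (The accounts of [1, 2, 4, 6] are from memory, and no proof below depends on them.)

We instead insert all edges of the auxiliary tree at once, as artificial links, and then remove them one by one in any order. The remaining links hold the rest together, so there is never a third component. Each step is then the classical two-component exchange of Duin and Volgenant [1]. No ordering, no updating of the auxiliary tree by edge exchanges, and no argument that the new paths avoid the deleted set is needed. The contribution is this arrangement of the proof, not the exchange step or the tests.

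### 1.1 Notation

Let $G=(V,E)$ be a finite undirected graph. A subgraph $F$ has vertices $V_F$ and edges $E_F$, and $F-X$ arises from $F$ by deleting the vertices in $X$. For a function $f$ and a set $A$ we write $f(A):=\sum_{a\in A}f(a)$. Paths are simple.

For $W\subseteq V$, let $N(W)$ be the set of vertices outside $W$ with a neighbor in $W$. For $\Delta\subseteq N(W)$, let $G^W_\Delta$ be the graph on $W\cup\Delta$ consisting of the edges of $G$ with one end in $W$ and the other in $W\cup\Delta$.

A *link* on $F$ is a pair of distinct vertices of $F$, not necessarily adjacent in $G$. For a set $M$ of links, $F+M$ is the multigraph obtained by adding them to $F$ as new edges.

## 2 Preprocessing for the Steiner tree problem

In this section $G$ is connected, $c:E\to\mathbb R_{>0}$ gives the edge costs, and $T\subseteq V$ is a non-empty set of *terminals*. A *Steiner tree* is a tree in $G$ that contains $T$. The minimum cost of a Steiner tree is denoted by $\mathrm{opt}$.

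### 2.1 Alternative-based techniques

The *Steiner distance* of a path is the largest cost of a subpath that has no terminal as an inner vertex. The *bottleneck Steiner distance* $s(u,v)$ is the minimum Steiner distance of a $(u,v)$-path. A link $\{u,v\}$ is given the cost $s(u,v)$. At this price, links cannot improve on the optimum:

**Lemma 1.** *Let $F\subseteq G$ contain all terminals, and let $M$ be a set of links on $F$ such that $F+M$ is connected. Then*

$$\mathrm{opt}\le c(E_F)+s(M). \tag{1}$$

*Proof.* We use induction on $|M|$. If $M=\emptyset$, then $F$ contains a Steiner tree. Otherwise, pick any $\{u,v\}\in M$ and set $M':=M\setminus\{\{u,v\}\}$. If $F+M'$ is connected, apply the induction hypothesis to $F$ and $M'$.

If not, $F+M'$ has exactly two components, one containing $u$ and the other $v$. On a $(u,v)$-path of Steiner distance $s(u,v)$, take a minimal subpath $R$ that joins the two components. No inner vertex of $R$ lies in $V_F\supseteq T$, so $c(E_R)\le s(u,v)$. Since $(F\cup R)+M'$ is connected, induction gives

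$$\mathrm{opt}\le c(E_F)+c(E_R)+s(M')\le c(E_F)+s(M). \qquad\square$$

Let $\mathrm{mst}(\Delta)$ be the minimum cost, with respect to $s$, of a spanning tree of the complete graph on $\Delta$. Let $\mathrm{smt}_W(\Delta)$ be the minimum cost, with respect to $c$, of a tree in $G^W_\Delta$ that contains $\Delta$, or $\infty$ if there is none. The main result is [5, Proposition 5]. Its assumption that $W$ is connected is not needed.

**Proposition 2.** *Let $W\subseteq V\setminus T$, and suppose that*

$$\mathrm{mst}(\Delta)<\mathrm{smt}_W(\Delta) \tag{2}$$

*for all $\Delta\subseteq N(W)$ with $|\Delta|\ge2$. Then no minimum Steiner tree contains a vertex of $W$.*

*Proof.* Suppose that a minimum Steiner tree $S$ meets $W$. Let $X$ be the vertex set of one component of the forest that $S$ induces on $V_S\cap W$. Let $\Delta\subseteq N(W)$ be the set of neighbors of $X$ in $S$. The edges of $S$ with an end in $X$ form a tree $Y\subseteq G^W_\Delta$ that contains $\Delta$.

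The forest $S-X$ contains all terminals and is cheaper than $S$, so it is disconnected. Each of its components meets $\Delta$. Hence $|\Delta|\ge2$, and $(S-X)+M$ is connected, where $M$ is the set of links of a minimum spanning tree on $\Delta$. By Lemma 1 and (2),

$$\mathrm{opt}\le c(E_S)-c(E_Y)+s(M)\le \mathrm{opt}-\mathrm{smt}_W(\Delta)+\mathrm{mst}(\Delta)<\mathrm{opt},$$

a contradiction. $\square$

This completes the proof of the main result for the SPG. The argument also gives the variant for sets of at least three neighbors.

**Corollary 3.** *Let $W\subseteq V\setminus T$, and suppose that (2) holds for all $\Delta\subseteq N(W)$ with $|\Delta|\ge3$. Then in every minimum Steiner tree the edges with an end in $W$ form internally disjoint paths, each with its ends in $N(W)$ and its inner vertices in $W$.*

*Proof.* For every component $X$, the preceding proof now shows that $|\Delta|=2$. A minimum Steiner tree has no non-terminal leaf, so all leaves of $Y$ lie in $\Delta$. Thus $Y$ is a path with inner vertex set $X$. $\square$

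The following instance shows where the treatment above has to differ from [5]. Take terminals $t_1,\dots,t_4$ and non-terminals $W=\{x,y\}$. The edges $t_1x$, $t_2x$, $t_2t_3$, $t_3y$, $t_4y$ cost $1$, the edge $xy$ costs $10$, and the edges $t_1t_2$, $t_3t_4$ cost $\lambda$. Then $\mathrm{smt}_W(\Delta)=10+|\Delta|$ for $|\Delta|\ge3$. Let $S$ be the path $t_1,x,t_2,t_3,y,t_4$.

For $\lambda=1$ the hypothesis of Proposition 2 holds, since $\mathrm{mst}(\Delta)=|\Delta|-1$ and $\mathrm{smt}_W(\Delta)\ge|\Delta|$. The proof in [5] starts from an arbitrary Steiner tree that meets $W$, and two of its steps fail for $S$.

- Deleting all of $W$ leaves three components but saves only $4$, whereas inequality (10) of [5] requires a saving of $13$. This is why we delete a single component $X$.
- The link $\{t_1,t_4\}$ belongs to a minimum spanning tree on $\{t_1,t_2,t_4\}$ and may be processed first. Its path $t_1,t_2,t_3,t_4$ runs through the third component and costs $3$, although $s(t_1,t_4)=1$. Lemma 1 avoids this problem.

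Corollary 6 of [5] concludes that a minimum Steiner tree has at most two edges leaving $W$. For $\lambda\ge3$, however, $S$ is a minimum Steiner tree with four such edges. The hypothesis there concerns sets with $|\Delta|\ge3$, measures bottleneck distances in $G-W$, and is printed with the inequality opposite to (2). The printed hypothesis holds for $\lambda=20$, and the evidently intended one holds for $\lambda=3$. So the conclusion is false under both readings. Corollary 3 replaces it, and applies under the intended hypothesis because deleting $W$ cannot decrease bottleneck distances.

### 2.2 Bound-based techniques

A *terminal-regions decomposition* is a partition $H=\{H_t\mid t\in T\}$ of $V$ in which each $H_t$ induces a connected subgraph and $H_t\cap T=\{t\}$. The *radius* $r_H(t)$ is the shortest-path distance from $t$ to $V\setminus H_t$. Fix $\alpha\in\mathbb N_0$, and let $C_H$ be the sum of the $|T|-\alpha$ smallest radii. Given an instance with integer costs and $|T|>\alpha$, and a number $k\in\mathbb N$, the *$\alpha$ terminal-regions decomposition problem* asks whether $C_H\ge k$ for some $H$.

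The next result is [5, Proposition 4]. We keep its reduction by edge subdivision. The $\alpha$ extra terminals and the edges of cost $2$ used there can be replaced by a shift of $k$, so that one unit-cost graph serves for every $\alpha$.

**Proposition 4.** *For every fixed $\alpha\in\mathbb N_0$, the $\alpha$ terminal-regions decomposition problem is NP-complete, even if all edge costs are $1$.*

*Proof.* A decomposition can be checked, and its radii computed, in polynomial time. For hardness, recall that it is NP-complete to decide whether a graph on $n\ge2$ vertices has an independent set of size at least $j$, where $j\le n$ [3]. We may assume that the graph is connected, by adding a universal vertex. We may also assume that $j>\alpha$, since smaller $j$ can be handled by enumeration.

Make all $n$ vertices terminals, subdivide each edge by one non-terminal, and use unit costs. Every radius is $1$ or $2$, and $r_H(t)=2$ exactly if $H_t$ contains all neighbors of $t$. Hence $I_H:=\{t\mid r_H(t)=2\}$ is independent in the original graph. Conversely, every independent set $I$ lies in some $I_H$: assign each subdividing vertex to the region of one of its two neighbors, choosing a neighbor in $I$ if there is one. Finally,

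$$C_H=n-\alpha+\max\{|I_H|-\alpha,\,0\}.$$

Thus $C_H\ge n+j-2\alpha$ if and only if $|I_H|\ge j$. $\square$

## 3 Preprocessing for the maximum-weight connected subgraph problem

Now $G$ need not be connected and carries vertex weights $p:V\to\mathbb R$. As in [5], the set $T:=\{v\mid p(v)>0\}$ is assumed to be non-empty. A *solution* is a connected subgraph $S$, and $\mathrm{opt}$ denotes the maximum of $p(V_S)$ over all solutions. Every optimal solution meets $T$. In particular, it avoids any $W\subseteq V\setminus T$ with $N(W)=\emptyset$.

### 3.1 Bottleneck distances

Write $R^\circ$ for the set of inner vertices of a path $R$. The *vertex weight bottleneck distance* [7] of distinct vertices $u,v$ is

$$\hat d(u,v):=\max_Q\,\min_{R}\,p(R^\circ),$$

where $Q$ ranges over the $(u,v)$-paths and $R$ over the subpaths of $Q$. It is $-\infty$ if there is no $(u,v)$-path. A single edge has no inner vertex, so $\hat d\le0$.

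**Lemma 5.** *Let $F\subseteq G$ be non-empty, and let $M$ be a set of links on $F$ such that $F+M$ is connected. Then*

$$\mathrm{opt}\ge p(V_F)+\hat d(M). \tag{3}$$

*Proof.* We use induction on $|M|$. The claim is clear if $M=\emptyset$ or $\hat d(M)=-\infty$. Otherwise, remove any link $\{u,v\}$ from $M$ to obtain $M'$. If $F+M'$ is connected, use induction and $\hat d(u,v)\le0$.

If not, take a path attaining $\hat d(u,v)$ and a minimal subpath $R$ that joins the two components of $F+M'$. Then $R^\circ\cap V_F=\emptyset$, so

$$p(V_{F\cup R})=p(V_F)+p(R^\circ)\ge p(V_F)+\hat d(u,v).$$

Apply the induction hypothesis to $F\cup R$ and $M'$. $\square$

Let $\mathrm{maxst}(\Delta)$ be the maximum weight, with respect to $\hat d$, of a spanning tree of the complete graph on $\Delta$. Let $\mathrm{mw}_W(\Delta)$ be the maximum of $p(V_Y\cap W)$ over the connected subgraphs $Y\subseteq G^W_\Delta$ that contain $\Delta$, or $-\infty$ if there is none. The following is [5, Proposition 9], again without the assumption that $W$ is connected.

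**Proposition 6.** *Let $W\subseteq V\setminus T$, and suppose that $\mathrm{maxst}(\Delta)>\mathrm{mw}_W(\Delta)$ for all $\Delta\subseteq N(W)$ with $|\Delta|\ge2$. Then some optimal solution contains no vertex of $W$.*

*Proof.* Let $S$ be an optimal solution with as few vertices as possible, and suppose that it meets $W$. Let $X$ be the vertex set of one component of the subgraph that $S$ induces on $V_S\cap W$. Let $\Delta\subseteq N(W)$ be the set of neighbors of $X$ in $S$.

The graph $S-X$ is non-empty because $S$ meets $T$. It weighs at least as much as $S$, so it is disconnected by the choice of $S$. Each of its components meets $\Delta$, whence $|\Delta|\ge2$. The edges of $S$ with an end in $X$ form a connected subgraph of $G^W_\Delta$ on $X\cup\Delta$, so $p(X)\le\mathrm{mw}_W(\Delta)$. Lemma 5, applied to $S-X$ and a maximum spanning tree on $\Delta$, gives

$$\mathrm{opt}\ge\mathrm{opt}-p(X)+\mathrm{maxst}(\Delta)>\mathrm{opt},$$

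a contradiction. $\square$

### 3.2 Dominating sets and bottleneck distances

Let $W\subseteq V\setminus T$ and $U\subseteq V\setminus W$ be non-empty, with $U$ inducing a connected subgraph. Set $D:=N(W)\setminus(U\cup N(U))$, choose a vertex $v'\in U$ for each $v\in D$, and define

$$C:=\sum_{u\in U:\,p(u)<0}p(u)+\sum_{v\in D}\hat d(v,v').$$

One application of Lemma 5 yields the remaining four tests of [5]. Part (a) below gives Proposition 10 and Corollary 11 of [5], whose case $N(W)=\emptyset$ was settled at the start of this section. Part (b) gives Propositions 7 and 8 of [5].

**Proposition 7.** *Let $W$, $U$, $D$ and $C$ be as above.*

*(a) If $C>p(W)$, then no optimal solution contains all of $W$. If $C>\max_{w\in W}p(w)$, then no optimal solution meets $W$.*

*(b) Let $D=\emptyset$. If $C\ge p(W)$, then some optimal solution does not contain all of $W$. If $C\ge\max_{w\in W}p(w)$, then some optimal solution avoids $W$.*

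*Proof.* Let $S$ be any optimal solution that meets $W$; if there is none, all claims hold. Let $F$ be the subgraph of $G$ induced by $(V_S\setminus W)\cup U$, and set $M:=\{\{v,v'\}\mid v\in D\cap V_S\}$. Every component of $S-W$ contains a vertex of $N(W)$. That vertex lies in $U$, is adjacent to $U$, or is linked to $U$. So $F+M$ is connected, and Lemma 5 together with $\hat d\le0$ gives

$$\mathrm{opt}\ge p(V_F)+\hat d(M)\ge\mathrm{opt}-p(V_S\cap W)+C. \tag{4}$$

Since $p\le0$ on $W$, it follows that $C\le p(V_S\cap W)\le\max_{w\in W}p(w)$. The middle term equals $p(W)$ if $W\subseteq V_S$. This proves (a).

For the first claim of (b) we may assume $W\subseteq V_S$. In both claims of (b) we then have $C\ge p(V_S\cap W)$ and $M=\emptyset$. Thus $F$ is a solution that avoids $W$, and it is optimal by (4). $\square$

## 4 Conclusion and outlook

The subgraph elimination tests of [5] follow from one fact: links priced at the bottleneck distance cannot improve the optimum. This fact can be proved one link at a time, so deleting a subgraph requires only the exchange already used for deleting an edge. It would be natural to try the same induction for other distances that permit a two-component exchange, such as those used for prize-collecting Steiner trees.
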